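\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\Q}{\mathbf{Q}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\oy}{\overline{y}}

\title{A short proof of stability for quasi-variational inequalities with subhomogeneous obstacle maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elliptic quasi-variational inequalities (QVIs) with an increasing, subhomogeneous obstacle map are considered. The operator is positively homogeneous, Lipschitz, strongly monotone and T-monotone, and the forcing terms lie between a positive constant and a fixed upper bound. A short proof is given of the theorem of Alphonse, Hinterm\"uller and Rautenberg that the minimal and maximal solutions are stable under $L^\infty$ perturbations of the forcing term. One invariant order interval treats all solutions at once, and one energy inequality replaces all compactness arguments. The proof needs no continuity of the obstacle map. It also shows that both extremal solutions, and the entire solution set, are H\"older continuous in the energy norm with the optimal exponent $1/2$.
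\end{abstract}

\section{Introduction}

Quasi-variational inequalities (QVIs) of obstacle type describe problems in which the obstacle responds to the state. They originate in impulse control \cite{BL} and also model processes such as thermoforming \cite{AHR19}. Their solutions are in general not unique. If the obstacle map $\Phi$ is increasing, however, a theorem of Birkhoff and Tartar \cite{Tartar,Aubin} provides a minimal solution $\m(f)$ and a maximal solution $\M(f)$ for a non-negative forcing term $f$. Optimal control of the QVI then depends on the continuity of $\m$ and $\M$.

This continuity is the main theorem of Alphonse, Hinterm\"uller and Rautenberg \cite[Section 7]{AHR}. They work in a Gelfand triple $(V,H,V')$ with a positively homogeneous elliptic operator. They assume that $\Phi$ is increasing, has a complete continuity property, and satisfies $\Phi(\lambda y)\le\lambda\Phi(y)$ for $\lambda>1$ and $y\ge0$. For $0<\nu\le f_n\le F$ and $f_n\to f^*$ in $L^\infty(\Omega)$, they show that $\m(f_n)$ and $\M(f_n)$ converge to $\m(f^*)$ and $\M(f^*)$, strongly in $H$ and weakly in $V$. The proof goes through four cases of monotone perturbations and uses Mosco convergence.

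The simplest earlier proof known to us is that of Christof and Wachsmuth \cite{CW}, who remove the continuity assumption on $\Phi$ and obtain Lipschitz estimates in Lebesgue spaces. Their abstract setting covers parabolic problems too. Once the order and scaling properties of the obstacle problem are verified, their route to the theorem has three stages. First, $\M(f)$ is shown to dominate every subsolution, and $\m(f)$ to lie below every supersolution \cite[Theorem 2.4]{CW}. Second, a subsolution argument for $\M$ and a supersolution argument for $\m$ give pointwise bounds \cite[Theorem 3.2]{CW}. Third, convergence in $V$, in the weak sense, follows from a uniform bound and weak compactness \cite[Remark 3.3(iv)]{CW}. Lipschitz estimates in $V$ are proved in \cite{AHRW} under different hypotheses, which include a small local Lipschitz constant for $\Phi$.

We shorten the route by starting from an \emph{arbitrary} solution $u$ for $f$. If $f$ and $g$ agree up to a factor $\lambda$, then the interval $[u/\lambda,\lambda u]$ contains a solution for $g$. This makes the first stage of \cite{CW} unnecessary, and it replaces the two arguments of the second stage by one. The third stage is replaced by the observation that each of the two solutions, divided by $\lambda$, is a test function for the other. The required order and scaling properties of the obstacle problem reduce to a single inequality, which we prove directly. We quote only the two classical results that are needed to define $\m$ and $\M$ in the first place.

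The shorter argument also proves more, namely strong convergence in $V$ with a rate, and stability of the whole solution set. We have not found these two conclusions in the literature under the present hypotheses.

The use of scaling is not new. Rescaled sub- and supersolutions appear in \cite{AHR}, and the bounds \eqref{eq:extremal} below are due to \cite{CW}. Scaling was used earlier by Laetsch \cite{Laetsch} to prove uniqueness for QVIs. Lemma \ref{lem:comparison} is the usual comparison argument \cite[Section 4:5]{Rodrigues} with a factor inserted. It expresses the familiar fact that increasing subhomogeneous maps do not expand Thompson's metric \cite{Thompson,LN}. Rescaled solutions serve as test functions in H\"older estimates for gradient constraints; see \cite[Theorem 2]{RS}.

Section \ref{sec:setting} fixes the assumptions, and section \ref{sec:increasing} contains the comparison inequality. The two stability lemmas are proved in section \ref{sec:stability}. In section \ref{sec:main} we deduce the main theorem and the existence of optimal controls.

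\subsection*{Notation}
The set $\Omega\subset\mathbb{R}^N$ is open. For $\nu>0$, the functions in $L^\infty(\Omega)$ that are at least $\nu$ almost everywhere form the set $L^\infty_\nu(\Omega)$. The pairing of $V'$ with $V$ is $\langle\cdot,\cdot\rangle$, and the inner product of $H$ is $(\cdot,\cdot)$. Strong and weak convergence are written $\to$ and $\rightharpoonup$.

\section{A class of QVIs of obstacle type}\label{sec:setting}

\subsection{Preliminaries}
We adopt the setting of \cite{AHR}, without the continuity assumption on $\Phi$. The hypotheses of this section are in force throughout.

Let $V\hookrightarrow H\hookrightarrow V'$ be a Gelfand triple of real Hilbert spaces, with $V$ and $H$ consisting of functions on $\Omega$. The space $H$ is ordered by a closed convex self-dual cone $H^+$. With $x^+$ the projection of $x$ onto $H^+$, the supremum (least upper bound) of $x,y\in H$ is $\sup(x,y)=x+(y-x)^+$. We assume that $v^+\in V$ for $v\in V$, and that $L^\infty(\Omega)$ embeds into $H$ continuously and compatibly with the order. In $V'$, the relation $f\le g$ means that $\langle g-f,v\rangle\ge0$ for all $v\in V\cap H^+$. We write $[a,b]:=\{x\in H:a\le x\le b\}$. The model case is $V=H_0^1(\Omega)$, $H=L^2(\Omega)$ with $\Omega$ bounded.

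The possibly nonlinear operator $A:V\to V'$ is Lipschitz continuous. For some $c>0$ and all $u,v\in V$ it is
\begin{itemize}
\item[-] positively homogeneous: $A(tu)=tA(u)$ for $t>0$;
\item[-] strongly monotone: $\langle A(u)-A(v),u-v\rangle\ge c\|u-v\|_V^2$;
\item[-] T-monotone: $\langle A(u)-A(v),(u-v)^+\rangle>0$ unless $u\le v$.
\end{itemize}
In particular, $A(0)=0$ and $\langle A(u),u\rangle\ge0$.

The obstacle map $\Phi:H^+\to H^+$ is increasing and \emph{subhomogeneous}, that is, $\Phi(\lambda y)\le\lambda\Phi(y)$ for $\lambda>1$ and $y\in H^+$. It is extended to $H$ by $\Phi(y):=\Phi(y^+)$. We use these two properties in the combined form
\begin{equation}\label{eq:Phi}
y\le\lambda z\quad\Longrightarrow\quad\Phi(y)\le\lambda\Phi(z)\qquad(y,z\in H,\ \lambda\ge1).
\end{equation}

\subsection{Problem formulation}
Recall that for $f\in V'$ and a non-empty closed convex set $K\subset V$, exactly one $u\in K$ satisfies $\langle A(u)-f,\varphi-u\rangle\ge0$ for all $\varphi\in K$; see \cite[Chapter 4]{Rodrigues}. Hence for $y\in H$ we may define $T_f(y)$ as the unique $u\in V$ with
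\begin{equation}\label{eq:VI}
u\le\Phi(y),\qquad\langle A(u)-f,\varphi-u\rangle\ge0\quad\forall\varphi\in V:\ \varphi\le\Phi(y).
\end{equation}
The QVI is the following problem.

\medskip\noindent\textbf{Problem $(\mathrm{P_{QVI}})$}: Given $f\in V'$, find $u\in V$ with $u=T_f(u)$.

\medskip\noindent Its solution set is denoted by $\Q(f)$. We fix $F\in V'$ with $F\ge0$ and let $\oy\in V$ be the solution of $A(\oy)=F$.

\section{Increasing maps and QVI solutions}\label{sec:increasing}

We need the following classical theorem; see \cite{Tartar} and \cite[\S15.2, Proposition 2]{Aubin}.

\begin{thm}[\textsc{Birkhoff--Tartar}]\label{thm:BT}
Let $T:H\to H$ be increasing, and let $a\le b$ satisfy $a\le T(a)$ and $T(b)\le b$. Then $T$ has fixed points in $[a,b]$, among them a smallest and a largest one.
\end{thm}

The order properties of $T_f$ come from one choice of test function.

\begin{lem}[\textsc{Comparison}]\label{lem:comparison}
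Let $f,g\in V'$, $y,z\in H$ and $\lambda\ge1$. Then
\begin{equation}\label{eq:comparison}
f\le\lambda g\ \text{ and }\ y\le\lambda z\quad\Longrightarrow\quad T_f(y)\le\lambda T_g(z).
\end{equation}
Moreover, $0\le T_f(y)\le\oy$ if $0\le f\le F$.
\end{lem}

\begin{proof}
Put $u=T_f(y)$, $v=T_g(z)$ and $w=(u-\lambda v)^+$. We have $u-w\le\Phi(y)$, and $v+w/\lambda=\sup(v,u/\lambda)\le\Phi(z)$ by \eqref{eq:Phi}. Testing the inequalities \eqref{eq:VI} for $u$ and $v$ with these two functions gives
\[
\langle A(u),w\rangle\le\langle f,w\rangle\le\lambda\langle g,w\rangle\le\lambda\langle A(v),w\rangle=\langle A(\lambda v),w\rangle .
\]
By T-monotonicity, $u\le\lambda v$.

Now let $0\le f\le F$. By \eqref{eq:comparison}, $0=T_0(y)\le T_f(y)=u$. For $w=(u-\oy)^+$, the test function $u-w$ gives $\langle A(u),w\rangle\le\langle f,w\rangle\le\langle A(\oy),w\rangle$, so $u\le\oy$.
\end{proof}

For $0\le f\le F$, the map $T_f$ is therefore increasing (take $\lambda=1$) and has values in $[0,\oy]$. Thus $\Q(f)\subset[0,\oy]$, and by Theorem \ref{thm:BT} the set $\Q(f)$ has a smallest element $\m(f)$ and a largest element $\M(f)$. These are the minimal and maximal solutions of \cite{AHR}.

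\section{Stability results}\label{sec:stability}

In this section $0\le f,g\le F$ and $\lambda\ge1$. For elements of $H$ or of $V'$, we write
\[
a\sim_\lambda b\qquad\text{if}\qquad a\le\lambda b\ \text{ and }\ b\le\lambda a .
\]

\begin{lem}[\textsc{Every solution persists}]\label{lem:persist}
Suppose that $f\sim_\lambda g$. Then for each $u\in\Q(f)$ there is $v\in\Q(g)$ with $u\sim_\lambda v$. Consequently,
\begin{equation}\label{eq:extremal}
\m(f)\sim_\lambda\m(g)\qquad\text{and}\qquad\M(f)\sim_\lambda\M(g).
\end{equation}
\end{lem}

\begin{proof}
Since $u=T_f(u)\ge0$, implication \eqref{eq:comparison} gives
\[
u/\lambda\le T_g(u/\lambda)\qquad\text{and}\qquad T_g(\lambda u)\le\lambda u .
\]
By Theorem \ref{thm:BT}, $T_g$ has a fixed point $v\in[u/\lambda,\lambda u]$, which is the first claim. As $\m(g)\le v\le\M(g)$, we get $\m(g)\le\lambda u$ and $u\le\lambda\M(g)$ for every $u\in\Q(f)$. Take $u=\m(f)$ in the first inequality and $u=\M(f)$ in the second, and then exchange $f$ and $g$.
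\end{proof}

\begin{lem}[\textsc{From order to energy}]\label{lem:energy}
If $u\in\Q(f)$, $v\in\Q(g)$ and $u\sim_\lambda v$, then
\[
c\|u-v\|_V^2\le4(\lambda-1)\langle F,\oy\rangle .
\]
\end{lem}

\begin{proof}
By \eqref{eq:Phi} we have $v/\lambda\le\Phi(v)/\lambda\le\Phi(u)$, so $v/\lambda$ is a test function for $u$. Using in turn $\langle A(u),u\rangle\ge0$, this test function, and $v\ge u/\lambda$, we find
\[
\langle A(u),u-v\rangle\le\langle A(u),\lambda u-v\rangle\le\langle f,\lambda u-v\rangle\le(\lambda-\lambda^{-1})\langle f,u\rangle .
\]
The right-hand side is at most $2(\lambda-1)\langle F,\oy\rangle$, because $0\le f\le F$ and $0\le u\le\oy$. By symmetry, $\langle A(v),v-u\rangle$ has the same bound. Add the two inequalities and use strong monotonicity.
\end{proof}

\section{Perturbations in $L^\infty(\Omega)$ and optimal control}\label{sec:main}

For $\nu>0$, let $\mathcal{F}:=\{f\in L^\infty_\nu(\Omega):f\le F\}$, which is a closed subset of $L^\infty(\Omega)$. We can now prove the main theorem.

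\begin{thm}\label{thm:main}
Let the hypotheses of section \ref{sec:setting} hold. For $f,g\in\mathcal F$, each of the three quantities
\[
\|\m(f)-\m(g)\|_V,\qquad\|\M(f)-\M(g)\|_V,\qquad\sup_{u\in\Q(f)}\ \inf_{v\in\Q(g)}\|u-v\|_V
\]
is at most
\[
2\left(\frac{\langle F,\oy\rangle}{c\,\nu}\right)^{1/2}\|f-g\|_{L^\infty(\Omega)}^{1/2}.
\]
In particular, if $f_n\in\mathcal F$ and $f_n\to f^*$ in $L^\infty(\Omega)$, then
\[
\m(f_n)\to\m(f^*)\quad\text{and}\quad\M(f_n)\to\M(f^*)\qquad\text{in $V$ and in $H$},
\]
and $\Q(f_n)\to\Q(f^*)$ in the Hausdorff distance of $V$.
\end{thm}

\begin{proof}
Let $\lambda=1+\|f-g\|_{L^\infty(\Omega)}/\nu$. Then $f\le g+(\lambda-1)\nu\le\lambda g$, and likewise $g\le\lambda f$. Apply Lemma \ref{lem:energy} to the pairs of solutions provided by Lemma \ref{lem:persist}. The convergence statements follow because $f^*\in\mathcal F$ and $V\hookrightarrow H$.
\end{proof}

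This contains the stability theorem of \cite[Section 7]{AHR}, which asserts strong convergence in $H$ and weak convergence in $V$ under the additional Assumption 1 of that paper. The rest of this section consists of complements that are not needed for its proof.

\begin{remark}
In $H$ the dependence is Lipschitz, as shown in \cite{CW} for $H=L^2$. Indeed, if $u\ge0$ and $u\sim_\lambda v$, then $r:=(\lambda-1)u$ and $d:=v-u$ satisfy $r\pm d\in H^+$. Self-duality gives $0\le(r-d,r+d)=\|r\|_H^2-\|d\|_H^2$, so $\|u-v\|_H\le(\lambda-1)\|u\|_H$.
\end{remark}

In $V$, the exponent $1/2$ cannot be raised, even if the solution is unique.

\begin{ex}
Let $\Omega=(-1,1)$, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ with $\|v\|_V=\|v'\|_H$, and $A(v)=-v''$. Put $p(x)=|x|(1-|x|)$ and $\ell(y)=12\int_{-1}^0y\,\mathrm{d}x$. The map
\[
\Phi(y)(x)=\begin{cases}p(x),&x\le0,\\[2pt] \frac1{16}\,p(x)\max\{x,\ell(y)\},&x>0,\end{cases}
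\]
is increasing and subhomogeneous on $H^+$. Take $F=1$, $\nu=1/2$ and the constant forcing term $t\in[1/2,3/4]$, and let $u_t\in\Q(t)$.

From $0\le u_t\le\Phi(u_t)$ we get $u_t(0)=0$, so $u_t$ solves an obstacle problem with zero boundary values on each half of $\Omega$. On $(-1,0)$, the unconstrained solution $tp/2$ is admissible. Hence $u_t=tp/2$ there, and $\ell(u_t)=t$. On $(0,1)$, the obstacle is then $\psi=\frac1{16}\max\{xp,tp\}\in H_0^1(0,1)$. Since $-(xp)''\le4$ and $-(tp)''\le4$, and the kink at $x=t$ is convex, we have $-\psi''\le1/4\le t$ in the sense of distributions. Hence $u_t=\psi$ there, and $\Q(t)$ is a singleton.

On $(1/2,t)$ we have $u_t-u_{1/2}=\frac1{16}p(x)(t-x)$, whose derivative is at most $-p(x)/16\le-3/256$. Therefore
\[
\|u_t-u_{1/2}\|_V\ge\tfrac3{256}\,(t-1/2)^{1/2}.
\]
\end{ex}

Finally, we return to the control problem of \cite{AHR}, which for a non-empty set $U_{\mathrm{ad}}\subset\mathcal F$ reads
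\begin{equation}\label{eq:control}\tag{$\mathbb{P}$}
\text{minimize }\ J_1(\m(f),\M(f))+J_2(f)\quad\text{subject to }f\in U_{\mathrm{ad}}.
\end{equation}

\begin{cor}
In addition to the hypotheses of section \ref{sec:setting}, suppose that
\begin{itemize}
\item[(i)] $J_1:V\times V\to\mathbb{R}$ is bounded below and lower semicontinuous in norm;
\item[(ii)] $J_2:U_{\mathrm{ad}}\to\mathbb{R}$ is bounded below and lower semicontinuous in the norm of $L^\infty(\Omega)$;
\item[(iii)] $\{f\in U_{\mathrm{ad}}:J_2(f)\le\alpha\}$ is compact in $L^\infty(\Omega)$ for each $\alpha>0$.
\end{itemize}
Then \eqref{eq:control} has a solution.
\end{cor}

\begin{proof}
Since $J_1$ is bounded below, $J_2$ is bounded above along a minimizing sequence. By (iii), a subsequence converges in $L^\infty(\Omega)$ to some $f^*\in U_{\mathrm{ad}}$. By Theorem \ref{thm:main}, (i) and (ii), the objective is lower semicontinuous on $U_{\mathrm{ad}}$, so $f^*$ is a minimizer.
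\end{proof}

In \cite{AHR}, $J_1$ is required to be weakly lower semicontinuous. The functional $J_2$ is there either continuous on $L^\infty(\Omega)$, or coercive and weakly lower semicontinuous on a reflexive space $U\hookrightarrow V'$. Both alternatives give the semicontinuity in (ii). For the second, a sequence that converges in $L^\infty(\Omega)$ and on which $J_2$ is bounded has a subsequence converging weakly in $U$, and the two limits agree in $V'$.

\section{Conclusion}

Under the hypotheses of section \ref{sec:setting}, stability of the QVI follows from two facts. Changing a forcing term $0\le f\le F$ by at most a factor $\lambda$, within the same bounds, leaves a solution within the factor $\lambda$ of every previous solution. Two solutions related in this way are at distance $O(\sqrt{\lambda-1})$ in $V$. For forcing terms bounded away from zero, this gives the theorem of \cite{AHR}, with strong convergence in $V$ and without continuity of the obstacle map.

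\end{document}
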